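\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\hw}{\hat{\boldsymbol{w}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\title{Superpolynomial Termination Time of Homogeneous\\ Hegselmann--Krause Dynamics for Every Strictly Convex\\ Non-Euclidean Norm in Dimension Three}
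\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the worst-case termination time of the classical Hegselmann--Krause model, in which $n$ agents share one confidence radius and none is stubborn. For the Euclidean norm this time is known to be $O(n^4)$ in every dimension. We prove that it is at least $\exp(n^c)$, for an absolute constant $c>0$ and all large $n$, for every strictly convex non-Euclidean norm in dimension $d\ge3$. This includes the $\ell_q$ norms on $\R^3$ with $1<q<\infty$, $q\ne2$. Above an absolute dimension $d_0$ strict convexity is not needed, so that in every fixed dimension $d\ge d_0$ the model terminates in polynomial time if and only if the norm is Euclidean. The proof turns the escape mechanism of Proskurnikov and Zabarianska into a device through which identical agents exert an almost one-way influence.
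\end{abstract}

\section{Introduction}

In the Hegselmann--Krause (HK) model~\cite{HK}, each of $n$ agents repeatedly replaces its opinion by the mean of the opinions close to it. Let the opinions lie in a finite-dimensional normed space $X$, and let all agents have confidence radius $1$. The resulting \emph{homogeneous} model is
\begin{equation}\label{eq:hk}
N_i(t)=\{j:\|x_j(t)-x_i(t)\|\le1\},\qquad
x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t).
\end{equation}
Whatever the norm, each trajectory stops after finitely many steps~\cite{PT}. We denote by $\TT_X(n)$ the supremum of this number of steps over all initial opinions. A norm is called Euclidean if it is induced by an inner product.

For Euclidean norms, the bound $n^{O(n)}$ of Chazelle~\cite{Ch} was made polynomial by Bhattacharyya, Braverman, Chazelle and Nguyen~\cite{BBCN}, and independent of the dimension by Etesami and Ba\c{s}ar~\cite{EB}. Martinsson~\cite{Ma} proved that $\TT_X(n)=O(n^4)$. On the line, Wedin and Hegarty~\cite{WH} obtained a quadratic lower bound, and Ye and Goel~\cite{YG} recently obtained a cubic one. Scalar examples embed in every normed space, and we know of no larger lower bound in the literature for any norm.

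Recent work shows that the norm matters when the agents differ. Shortly after Etesami and Touri~\cite{ET} found a periodic orbit of the heterogeneous model, Proskurnikov and Zabarianska~\cite{PZ} discovered an \emph{escape mechanism} for the $\ell_q$ norms with $q\ne2$ in dimension $d\ge3$: an agent averages with several stationary ``anchors'' and thereby loses sight of three of them. It produces cycles of every period, and they conjectured that it exists for all non-Euclidean norms in these dimensions. Model~\eqref{eq:hk} has neither stubborn agents nor cycles. One can still ask whether the polynomial bound comes from the reciprocity of trust or from Euclidean geometry.

In this work we show that it comes from the geometry. There is an absolute constant $c>0$ such that
\begin{equation}\label{eq:main}
\TT_X(n)\ge\exp(n^c)\qquad\text{for all }n\ge n_0(X)
\end{equation}
whenever $X$ is non-Euclidean and either strictly convex with $\dim X\ge3$, or arbitrary with $\dim X\ge d_0$, where $d_0$ is an absolute constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy}). In both classes, polynomial termination thus characterizes Euclidean norms. Normed planes remain open, and so do norms with long flat pieces in low dimension, such as $\ell_1$ and $\ell_\infty$ on $\R^3$.

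The obstacle to a long trajectory is that an extreme agent with a neighbor is pulled inward. Our configuration is a large web held by \emph{climbers}, each of which makes up for this loss by pulling on a row of otherwise isolated clusters, the \emph{pegs}. A peg that has been pulled inward is later pulled back, when the climber is further out. The row has $k$ blocks, and each block is visited half as often as the preceding one, so the process lasts at least $2^k$ steps. For this to work, pulling a peg back must cost the climber almost nothing. The escape mechanism makes that possible.

We use several earlier ideas. Heavy clusters joined by light agents appear in~\cite{WH}, and chains are described through their tensions in~\cite{YG}. That fluctuating degrees can slow down averaging exponentially, for \emph{prescribed} sequences of undirected graphs, is a result of Cao, Spielman and Morse; see Olshevsky and Tsitsiklis~\cite{OT}. Our weighted form of the escape criterion (Lemma~\ref{lem:escape}) is a variant of the Klee--Garkavi characterization of inner product spaces by Chebyshev centers; see~\cite{Am}.

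The paper is organized as follows. Section~\ref{sec:strings} introduces the mechanical language. Section~\ref{sec:clamps} derives one-way influence from the escape mechanism. Sections~\ref{sec:controller} and~\ref{sec:climber} build a controller and a climber. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:discussion} discusses open problems. Two general position arguments are deferred to the Appendix.

\section{Springs, Fingers and Strings}\label{sec:strings}

Call a norm \emph{round} if its unit sphere contains no segment of length $1/100$. Until Section~\ref{sec:main} we fix a round non-Euclidean norm on $\R^3$. Constants $c,C$ and implied constants may depend on this norm. We write $|\cdot|$ for an auxiliary Euclidean norm, which also defines angles.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}[label=(\alph*)]
\item For unit vectors $u,v$ there is a unit vector $u'$ with $\dist(u',\R u)=\dist(v,\R u')=1$.
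\item There is $m\in(0,10^{-4}]$ such that $\|w+p\|>1+10m$ whenever $\varphi$ is a functional with $\|\varphi\|=\|w\|=\varphi(w)=1$, and $p\in\ker\varphi$, $\|p\|\ge1/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\nu$ be a norming functional of $v$. By the Krein--Krasnosel'skii--Milman lemma~\cite[Lemma~IV.2.3]{Kato}, the plane $\ker\nu$ contains a unit vector $u'$ at distance $1$ from the line $\R u$. Also $\|v+su'\|\ge\nu(v)=1$.

(b) We have $\|w+p\|\ge1$, and equality would put $[w,w+p]$ in the unit sphere. Compactness gives the claim for $\|p\|=1/100$, and convexity extends it to longer $p$.
\end{proof}

The construction depends on a large integer $k$ and on parameters
\begin{equation}\label{eq:scales}
k\ll L\ll Q\ll N\ll\eps^{-1}\ll M_1\ll M_2\ll M_3\ll M_4\ll\Omega .
\end{equation}
Each is a sufficiently high power of the preceding one, with an absolute exponent. The configuration will have diameter $O(R)$, where $R=QN$. A quantity is \emph{negligible} if it is $O(Q^{-1/2})$. A function of time is \emph{slow} if its Lipschitz constant is $O(M_1^{-2})$.

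\subsection{Bodies and hands}

We use two kinds of clusters. A \emph{body} of mass $M$ consists of $\lceil\Omega^2M\rceil$ coincident agents, and a \emph{hand} of mass $\mu$ consists of $\lceil\Omega\mu\rceil$ coincident agents. The number of clusters, the masses and their reciprocals will be bounded by a fixed power of $M_4$. Two clusters \emph{see} each other if their distance is at most $1$. Two bodies will never see each other.

By~\eqref{eq:hk}, up to an error $O(\Omega^{-0.9})$, a hand moves to the barycenter of the bodies that it sees, or to the barycenter of the hands that it sees if it sees no body. A body at $x_i$, of mass $M_{(i)}$, moves by $\Omega^{-1}\bigl(\sum_h\mu_h(y_h-x_i)/M_{(i)}+O(\Omega^{-0.9})\bigr)$, where $y_h$ runs over the hands that it sees. Let one step take time $1/\Omega$, and interpolate the positions of the bodies linearly between even steps. Then
\begin{equation}\label{eq:force}
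M_{(i)}^2\,\dot x_i=\sum\nolimits_h\mu_hM_{(i)}(y_h-x_i)+O(\Omega^{-1/2}),
\end{equation}
with the sum averaged over two steps. We call its terms \emph{forces}. A body that sees no hand is exactly stationary.

A hand that sees just two bodies $i,j$ is a \emph{spring}. It exerts on $i$ the force $K(x_j-x_i)$, where $K=\mu M_{(i)}M_{(j)}/(M_{(i)}+M_{(j)})$. The \emph{stiffness} $K$ can be prescribed by the choice of $\mu$.

A \emph{finger} is a spring between two bodies of equal mass $M$, its \emph{holders}, whose hand may also see one body $p$ of small mass $\delta M$. Let $P$ be the midpoint of the holders. The hand lies at $P$ or at $(2P+\delta p)/(2+\delta)$. Hence, if $\|P-p\|<1-\delta$, there are additional forces
\begin{equation}\label{eq:finger}
g(P-p)\ \text{ on }p,\qquad \tfrac g2(p-P)\ \text{ on each holder},\qquad g=\frac{4\delta K}{2+\delta}.
\end{equation}
We call $g$ the \emph{strength} of the finger. If $\|P-p\|>1+\delta$, these forces vanish. In between they are multiplied by unknown factors in $[0,1]$, with an error $O(\delta g)$.

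\subsection{Strings}

A \emph{string} of tension $T$ is a row of bodies on a line segment in which consecutive bodies at distance $l$ are joined by a spring of stiffness $T/l$. Consecutive bodies either have equal masses and $1.05\le l\le1.98$, or have mass ratio at most $10$ and $l=1.05$. In both cases each hand sees just its two bodies, with a margin. Masses equal $1$ unless stated otherwise. Next to a place with another prescribed mass, they return to $1$ by successive factors of $10$, which takes $O(\log k)$ bodies.

A string with unit direction $v$ (the \emph{guest}) can be \emph{attached} to a string with direction $u$ (the \emph{host}) if $\dist(v,\R u)\ge0.8$. This means that its end is a body of the host. Near that body we use spacing $1.98$ on the host and $1.8$ on the guest. The first hand of the guest is then at distance at least $1.08$ from the other bodies of the host, and its further clusters are at distance at least $1.44$ from the host line. The tension of a guest will always be $O(\eps)$ times that of its host.

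Each body has a nominal position, and $u_i(t)$ denotes its \emph{displacement} from it. The displacements satisfy equations of the form
\begin{equation}\label{eq:linear}
\dot u_i=\sum\nolimits_jq_{ij}(t)(u_j-u_i)+f_i,\qquad q_{ij}\ge0 .
\end{equation}
We use the standard \emph{comparison principle}. Suppose that scalar functions satisfy $\dot W_i\ge\sum_jq_{ij}(W_j-W_i)+\|f_i\|$ on some set of bodies, and that $\|u_i\|\le W_i$ initially and on the neighbors of this set. Then $\|u_i\|\le W_i$ on the set at all times. Initially, the displacement will be affine along each straight piece considered below.

\begin{lemma}[A string follows its ends]\label{lem:string}
Let the displacements of the ends of a string be within $e_0,e_1$ of $V$-Lipschitz functions $\zeta_0,\zeta_1$. Let all additional forces on its interior bodies be $O(\eps T)$. Then the displacement of the body at relative position $\alpha\in[0,1]$ is within $(1-\alpha)e_0+\alpha e_1+O(\eps R^2)$ of a $V$-Lipschitz function $\bar u$, and
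\begin{equation}\label{eq:lag}
\|\bar u-(1-\alpha)\zeta_0-\alpha\zeta_1\|\le\frac VT\sum\nolimits_jM_{(j)}^2d_j,
\end{equation}
where $d_j$ is the distance from body $j$ to the nearer end.
\end{lemma}
\begin{proof}
Let $\bar u$ solve the equations of the string without additional forces, with boundary values $\zeta_0,\zeta_1$ and affine initial values. Its derivative solves the same equations, vanishes initially in the interior, and is bounded by $V$ at the ends. So $\bar u$ is $V$-Lipschitz. A constant unit force on body $j$ displaces the equilibrium of a string with fixed ends by at most $d_j/T$. Sums of these static responses and an affine function serve as $W$ in the comparison principle. For $u-\bar u$ the forces are $O(\eps T)$, and for $\bar u-(1-\alpha)\zeta_0-\alpha\zeta_1$ they are at most $M_{(j)}^2V$.
\end{proof}

Call a string \emph{light} if $\sum_jM_{(j)}^2/T=O(\eps^{-6}R)$. For a light string and slow $\zeta_0,\zeta_1$, the right side of~\eqref{eq:lag} is negligible. We say that a body \emph{follows} a slow function $\zeta$ \emph{with error $e$} if its displacement differs from $\zeta$ by at most $e$ plus a negligible quantity.

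\begin{lemma}[A heavy body]\label{lem:heavy}
Let two strings of lengths $l_\pm$ and tensions $T_\pm\in[\frac12,2]$ end at a common body of mass $M\ge M_1$, and let their masses decrease to $1$ as above. Denote by $u_0$ the displacement of this body and by $u_\pm$ those of the other two ends. Let $f$ be the sum of the two nominal tension forces and all other external forces on it, and let additional forces elsewhere be $O(\eps)$. Suppose that $\|f\|\le\beta$ and $\|u_\pm-u_0\|\le\beta l_\pm$, where $\beta\ge1/L$.

Then $\dot u_0=O(\beta/M^2)$, and the $j$th body on either side has displacement $u_0+O(\beta j)$. Moreover, there are a constant $G\in[M^2,2M^2]$ and a function $Z=u_0+O(\beta)$ such that
\begin{equation}\label{eq:heavy}
G\dot Z=f+\sum\nolimits_\pm\frac{T_\pm}{l_\pm}(u_\pm-u_0)+O(\eps R).
\end{equation}
\end{lemma}
\begin{proof}
Let $V$ be the supremum of $\|\dot u_0\|$ up to the current time. On each side $\sum_jM_{(j)}^2d_j\le0.02M^2$. Lemma~\ref{lem:string} with $\zeta_0=\zeta_1=u_0$ gives $\|u_j-u_0\|\le3\beta j+0.02VM^2/T_\pm$. Inserting this for $j=1$ in the equation of the heavy body yields $VM^2\le C\beta+0.04VM^2$. This proves the first two claims.

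Let $h_j$ be affine on each string, equal to $1$ at the heavy body and to $0$ at the other ends. Put $G=\sum h_jM_{(j)}^2$ and $Z=G^{-1}\sum h_jM_{(j)}^2u_j$. Then $Z=u_0+O(\beta)$, and summation by parts gives~\eqref{eq:heavy}.
\end{proof}

\section{From Escape to One-Way Influence}\label{sec:clamps}

The next lemma is the only place where we use that the norm is non-Euclidean. It is a weighted analogue of the escape criterion of~\cite{PZ}.

\begin{lemma}[Escape triple]\label{lem:escape}
There are unit vectors $v_1,v_2,v_3$, weights $\lambda_i$ with $\sum\lambda_i=1$, $|\lambda_i-\frac13|<0.01$ and $\sum\lambda_iv_i=0$, and a vector $\ee$ outside the plane of the $v_i$, such that
\begin{gather}
1<\|v_i-v_j\|<1+\lambda_i/\lambda_j\quad(i\ne j),\qquad \dist\bigl(v_i,\R(v_1-v_2)\bigr)>\tfrac14,\label{eq:separated}\\
\|v_i-\tau\ee\|\le1-c\tau\qquad\text{for all $i$ and all small }\tau>0.\label{eq:escape}
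\end{gather}
\end{lemma}
\begin{proof}
Call three unit vectors \emph{balanced} if their sum is zero. They satisfy~\eqref{eq:separated} with equal weights. Indeed, $\|v_1-v_2\|=2$ would put $[v_1,-v_2]$ in the unit sphere, and $\|v_1-v_2\|\le1$ would put $[v_1-v_2,v_1+v_2]$ there. Also $\|(1-t)v_1+tv_2\|\ge\max(t,1-2t)\ge\frac13$ for $t\le\frac12$, and symmetrically for $t\ge\frac12$, while $v_3\equiv-2v_1$ modulo $v_1-v_2$.

Hence all unit triples that span a plane and are close to a balanced triple satisfy~\eqref{eq:separated}, with weights close to $\frac13$. It suffices to find such a triple at whose points the norm is differentiable, with independent gradients $\nu_i$. We can then take $\ee$ outside the plane with all $\nu_i(\ee)>0$. Suppose that there is no such triple.

For almost every plane $E$, the norm of $\R^3$ is differentiable at almost every unit vector of $E$. Fix such a plane and orient it. Each unit $v_1\in E$ belongs to exactly one positively oriented balanced triple, because the length of the chords parallel to $v_1$ is a concave function that falls from $2$ to less than $1$. By compactness, this triple depends continuously on $v_1$.

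Let $\mathcal N_i$ be the set of gradients along a short arc around $v_i$. Two of these sets cannot lie in one line, since then $\|v_i+v_j\|$ or $\|v_i-v_j\|$ would equal $2$. By Rado's theorem~\cite{Ra}, three sets have independent representatives if any $j$ of them span at least $j$ dimensions. Therefore $\mathcal N_1\cup\mathcal N_2\cup\mathcal N_3$ spans exactly two dimensions. This holds for arbitrarily short arcs, so the span is locally constant in $v_1$, and hence constant.

Thus some $z\ne0$ is annihilated by all gradients along $E$. It follows that $\|v+sz\|\ge\|v\|$ for $v\in E$ and $s\in\R$, so $E$ is the range of a projection of norm one. By compactness every plane has this property. Kakutani's theorem~\cite{Kak} states that such a three-dimensional space is Euclidean, a contradiction.
\end{proof}

\begin{lemma}[Escape junction]\label{lem:junction}
There are linearly independent vectors $F_1,F_2,F_3$ and $c_0>0$ with the following property. If $t_1,t_2,t_3>0$ have ratios at most $1+c_0$, then three strings pulling with the forces $t_iF_i$ can be joined in a junction of bounded size that is in equilibrium. A fourth string, the \emph{feed}, passes the junction. It has any prescribed tension and feels no force from the junction. The displacements obey equations of the form~\eqref{eq:linear} with constant coefficients, and the nominal positions $\bar x_i$ satisfy $\sum_jq_{ij}(\bar x_j-\bar x_i)=0$.
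\end{lemma}

The point is that the three forces do not sum to zero.

\begin{proof}
Fix a small $\tau>0$. Place three bodies, the \emph{anchors}, of masses $\lambda_i$ at $(1+\tau^2)v_i$, and join each pair by a spring. This is possible by~\eqref{eq:separated}. The three hands lie at $y_i=-(1+\tau^2)\lambda_iv_i/(1-\lambda_i)$, $i=1,2,3$, and $0.47<\|y_i\|<0.53$.

Let $\psi$ be the functional of norm one that vanishes on the $v_i$ and has $\psi(\ee)>0$. Let $w_0$ be a unit vector with $\psi(w_0)=1$. The feed has direction $v_1-v_2$, spacing $1.5$, and a hand at $y_0=(1-m)w_0$. By~\eqref{eq:separated} and Lemma~\ref{lem:geometry}(b), its clusters see no point $sv_i$ with $s\ge1$, and its bodies see none of $0,y_1,y_2,y_3$.

Write $\ee=\sum_{i=0}^3\gamma_iy_i$ with $\gamma_i>0$ bounded as $\tau\to0$. Give the hand at $y_i$ the mass $\tau\gamma_i$. Add one more hand, the \emph{oscillator}, of mass $1-\tau\sum\gamma_i$. At $0$ it sees these four hands and nothing else, so it moves to $\tau\ee$. There, by~\eqref{eq:escape}, the bodies that it sees are exactly the three anchors, so it returns to $0$.

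Let $-F_i$ be the mean force of all these hands on anchor $i$. Then $F_i=\lambda_iv_i/2+O(\tau)$. Also $\psi(F_i)<0$, since only the oscillator pulls out of the plane. In a linear relation among the $F_i$, projection to the plane shows that the coefficients have one sign, and applying $\psi$ shows that they vanish. So the $F_i$ are independent. Let a string leave anchor $i$ and pull with force $F_i$. The three strings do not see each other for small $\tau$, because $\|sv_i-s'v_j\|\ge\min(s,s')\|v_i-v_j\|$ for $s,s'\ge1$, by convexity.

These neighbor relations persist under small displacements. Each position of each hand is then a fixed convex combination of the positions of the anchors and two bodies of the feed, which gives~\eqref{eq:linear}. The masses of the bodies of the feed are still free, and we use them to set its tension. Finally, apply the linear map $F_i\mapsto(t_i/t_1)F_i$, which is close to the identity for small $c_0$, and multiply the masses of the hands by $t_1$. Averaging commutes with linear maps, so the forces become $t_iF_i$.
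\end{proof}

\begin{proposition}[Clamp]\label{prop:clamp}
Let $B$ be an end of a string of tension $T\ge1$, with $T=k^{O(1)}$, and let $L_0\ge\log^2k$. Then $B$ can be held by a network of $O(\log^2k)$ light strings within distance $O(L_0\log k)$ of $B$. Its loose ends have tension $\asymp\eps^6$ and are at distance at least $cL_0$ from its other strings. If all loose ends follow a slow function $\zeta$ with error $e$, and the network is initially translated by $\zeta(0)$, then $B$ follows $\zeta$ with error $e$.
\end{proposition}
\begin{proof}
The points $L_0\sum n_iF_i$ with integers $n_i$ and $n_1+n_2+n_3\in\{0,1\}$ are the vertices of a nearly flat honeycomb, whose edges have the directions $F_i$. Fix a central edge. To an edge at distance $j$ from it in the line graph assign $t=T\eps^{-2}(1+c_0)^{-j}$. Let $r=O(\log k)$ be the first $j$ for which $t\le\eps^6$.

At each vertex of an edge with $j<r$ put the junction of Lemma~\ref{lem:junction}, reflected in its center if $\sum n_i=1$. Give it a feed of tension $\eps^6$ and length $cL_0$. Edges with only one junction are cut at a third of their length. The two anchors on an edge of direction $F_i$ must have equal $F_j$-coordinates for $j\ne i$. For each $j$, the edges of the other two directions form disjoint paths, so this is achieved by translating the junctions one after another along $F_j$, by $O(r)$ in total. We obtain a \emph{sheet} that is in equilibrium except at its loose ends.

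By Lemma~\ref{lem:geometry}(a), there is a direction that can host the given string and can be attached to the central edge. After a small tilt it is transversal to the sheet. Pass through $B$ a \emph{bar}, that is, a string of this direction with tension $T/\eps$ and length $CrL_0$. Attach its ends to the midpoints of the central edges of two sheets.

In a sheet, put $q_i=\sum_jq_{ij}\ge c\eps^6$. The differences $u_i-\zeta$ satisfy~\eqref{eq:linear} with $f_i=O(\eps q_i)$, which accounts for the bar, for $\dot\zeta$ and for the error in~\eqref{eq:force}. By equilibrium,
\[
\sum\nolimits_jq_{ij}\bigl(|\bar x_j-B|^2-|\bar x_i-B|^2\bigr)=\sum\nolimits_jq_{ij}|\bar x_j-\bar x_i|^2\ge cq_i .
\]
So the comparison principle applies with $W_i=e'+C\eps(R^2-|\bar x_i-B|^2)$, where $e'$ bounds the error at the loose ends. Thus both sheets follow $\zeta$ with error $e$. By Lemma~\ref{lem:string}, so does the bar.
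\end{proof}

Fix a functional $\varphi$ of norm one, called \emph{height}. A \emph{ray} is a string of length at least $ck^{-17}R$ that starts within distance $L^2$ of the origin and descends. The far ends of the rays will be attached in Section~\ref{sec:main}. Until then we assume that all neighbor relations are the intended ones, and that
\begin{equation}\tag{A}\label{eq:A}
\parbox{0.86\textwidth}{all displacements are $O(N)$, and the displacement of the far end of each ray is within $1$ of a function with Lipschitz constant $O(k^{-3}M_4^{-2})$.}
\end{equation}
Within distance $L^2$ of the origin, the far end contributes $O(k^{17}L^2/Q)$ in Lemma~\ref{lem:string}, which is negligible. So this part of a light ray follows whatever its starting point follows.

A \emph{trunk} is a light ray of tension $\eps$ or $\eps^2$. To \emph{tie} an end $B$ of a string to a trunk, we clamp it and use three rays for each loose end, of tensions $\eps^3,\eps^4,\eps^5$. The first is attached to the trunk, the second to the first, the third to the second, and the loose end to the third. By Proposition~\ref{prop:clamp}, \emph{a tied end follows the starting point of its trunk, however large its tension, and the trunk feels only forces of size $\eps^3$.} There is room for all ties by the next lemma, proved in Appendix~\ref{app:ties}.

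\begin{lemma}[Layout of ties]\label{lem:ties}
Let $q$ strings and at most $q$ pairs $(A,B)$ be given, where $A$ lies on a trunk, $B$ is an end of a string, and $cL_1\le\varphi(A-B)\le\|A-B\|\le CL_1$. Suppose that these points are at distance at least $s$ from each other and from all strings not containing them, where $(q\log k)^{20}\le s\le L_1$. Then each $B$ can be tied to the trunk of $A$ so that every new string is at distance at least $10$ from all strings that it is not designed to meet. The new rays have slope at least $c$ and form angles at least $1/s$ with all other rays.
\end{lemma}

\section{A Controller}\label{sec:controller}

Choose a unit vector $\ww$ with $\varphi(\ww)=1$ and an Auerbach basis $\xx,\yy$ of $\ker\varphi$. Thus $\xx,\yy$ are unit vectors and $\|s\xx+t\yy\|\ge\max(|s|,|t|)$. Roundness gives $\|\xx+\yy\|<2$.

A \emph{mounted finger} at $P$ has holders of mass $M_4^2$ at $P\pm\beta_0(\xx+\yy)$, where $\frac12<\beta_0<0.51$ and $\beta_0\|\xx+\yy\|<1$. Each holder lies on its own light string, with direction $\xx$, tension $M_4^{10}$, and spacing $1.6$ near the holder. All clusters of these two strings differ from $P$ by at least $\frac14$ in the $\xx$-coordinate. By Lemma~\ref{lem:geometry}(b), they see nothing within distance $5m$ of the lines $P\pm\ww+\R\yy$. The finger's hand can see a body there only near $P\pm\ww$.

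The two strings lie in level planes, more than $1$ apart, of a norm-one extension of the $\yy$-coordinate. We turn them slightly within these planes, so that they diverge and their four ends can be tied to one trunk. The finger then follows that trunk. Its ratio $\delta$ will always be negligible.

Let $\rho=k^{-20}$, and suppose that one trunk follows a function $\zeta$ with $\dot\zeta=O(M_4^{-2})$, called the \emph{frame}. A trunk \emph{carries the signal} $z(t)\in\R$ if it follows $\zeta+z\ww$ with error $O(\rho)$. All signals and thresholds will be at most $m$ in absolute value. We use two modules.

A \emph{mixer} is a string of tension $1$ whose ends are tied to signals $z_0,z_1$. A trunk attached at relative position $\alpha$ carries $(1-\alpha)z_0+\alpha z_1$.

A \emph{cell} is a string of tension $1$, direction $\yy$ and length $2L$, with a central body of mass $M_1$. Both ends are tied to a signal $z_e$. A finger of strength $2\sigma/L$ is mounted at offset $(1+\vartheta)\ww$ from the center and tied to a signal $z_f$. The output trunk is attached $O(\log k)$ bodies from the center. Apply Lemma~\ref{lem:heavy} with $\beta=C/L$ and~\eqref{eq:finger}. The output carries a signal $z$ with
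\begin{equation}\label{eq:cell}
t_c\dot z=z_e-z+\sigma s\,(1+\vartheta+z_f-z)+O(\rho),\qquad
s=\begin{cases}1,&z-z_f>\vartheta+C\rho,\\0,&z-z_f<\vartheta-C\rho,\end{cases}
\end{equation}
where $t_c\asymp LM_1^2$ and always $s\in[0,1]$. The factor in parentheses is $1+O(m)$.

The component of the displacement in $\ker\varphi$ obeys the corresponding stable equation. It is at most the error at the ends, plus $\sigma$ times the error at the finger, plus $O(\rho)$. Below, $\sigma\le m$, and every path of $30$ modules passes through a finger. Hence the constants in $O(\rho)$ do not grow along feedback loops.

Put $m_0=10^{-4}m$. A signal is \emph{low} or \emph{high} if it is within $m_0/100$ of $0$ or $m_0$, respectively.

\begin{proposition}[Controller]\label{prop:controller}
Consider a finite-state machine without input whose transition map is a Boolean circuit of size $O(k^2)$. It can be run by $O(k^2)$ modules, arranged on $30$ levels so that each end is tied to a trunk starting on a higher level. Every transition takes time $t_*(1+O(\rho))$, for a constant $t_*\asymp LM_3^2$. Each state bit and its complement are carried as low or high signals, except for a time $O(t_c)$ when the bit changes.
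\end{proposition}
\begin{proof}
Measure $z,\sigma,\vartheta$ in units of $m_0$, and let the frame trunk lie above all levels.

\emph{Gates.} Take a cell with $z_e=0$ and $\vartheta<0$. By~\eqref{eq:cell}, up to relative errors $O(m)$, its output tends to $\sigma$ if $z_f<|\vartheta|$ and to $0$ if $z_f>|\vartheta|+\sigma$. In between it keeps whichever of these two values it has.

A cell with $z_f=0$, $\sigma=A/2$ and $\vartheta=3A/4$ is an amplifier: the inputs $z_e=0$ and $z_e=A$ force the outputs $0$ and $3A/2$. Place $20$ amplifiers on successive levels below the first cell. Tie the lower end of a vertical mixer to the last output, and its upper end to the frame. Tap it at relative distance $1/(1.5^{20}\sigma)$ from the top. This returns the signal to the top level with amplitude $1$. We call the whole a \emph{gate}. It settles in time $O(t_c)$.

Let $z_f$ be the mean of two signals and $\sigma=0.1$. For $|\vartheta|=0.25$ the gate is a NOR gate, and one high input forces a low output whatever the other input does. For $|\vartheta|=0.45$ it outputs the negation of its inputs when they agree, and holds its value when they differ. With the inputs $\phi\wedge\neg d$ and $\neg(\phi\wedge d)$, it is therefore a latch, which copies $d$ while $\phi$ is high and holds while $\phi$ is low. If $d$ is steady, only one input moves when $\phi$ changes, so the output has no spurious changes.

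\emph{Clock.} Take a gate with $|\vartheta|=0.1$ and $\sigma=0.8$. Feed its output $z$ to the ends of a cell with no finger and central mass $M_3$. The output $v$ of this cell satisfies $t_c'\dot v=z-v+O(\rho)$ with $t_c'\asymp LM_3^2$, and we return it to the gate as $z_f$. Then $v$ rises to about $0.9$, falls to about $0.1$, and so on.

Once the first cell of a gate has left a threshold by $C\rho$, its finger is in a definite state, and the switch is completed in time $O(t_c)$. After a further time $O(t_c\log k)$, the cells of the gate are in equilibrium up to $O(\rho)$. Thus $v$ alternately solves two fixed linear equations, with error $O(\rho)$, between two thresholds that are fixed up to $O(\rho)$. Its period is $t_*(1+O(\rho))$.

Two gates reading $v$, with $\sigma=0.1$ and $|\vartheta|=0.25,\,0.65$, the second followed by a negation, give two clock phases that do not overlap. Store each state bit in a master latch and a slave latch driven by these phases. The transition circuit settles in time $O(k^2t_c)\ll t_*$, so the machine makes one transition in each period.
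\end{proof}

\section{The Climber}\label{sec:climber}

\subsection{Construction}

Put $\eta=k^{-3}$, $\delta=k^{-4}$, $\theta=k^{-13}$ and $\hw=(1-m)\ww$.

\paragraph{The foot.} Two bodies of mass $M_4$ at $\pm\frac34\xx$ hold a finger of stiffness $2\theta/3$. The pegs will have mass $\delta M_4$, so this finger has strength $g\asymp k^{-17}$. Let $\kappa=(1-m)g/12$. A \emph{front ray} and a \emph{rear ray} start at each of the two bodies, and pull it with the respective forces
\[
\yy_\pm:=\yy-\kappa\ww\pm\kappa\xx\qquad\text{and}\qquad-\yy-\kappa\ww\pm(\theta-\kappa)\xx .
\]
Together with the spring, they leave the net force $-2\kappa\ww=-\frac g6\hw$ on each body. Put $\ell=1000L/\kappa$. We apply Lemma~\ref{lem:heavy} to each body, with its rear ray and the part of its front ray up to offset $\frac\ell2\yy_\pm$. The two constants $G$ agree up to a factor $1+O(1/\ell)$, which is absorbed in the errors below.

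\paragraph{The pegs.} A \emph{tick} consists of a fixed number of transitions of the controller. Choose this number so that the nominal duration $t_0$ of a tick satisfies $b:=gt_0/(\delta M_4)^2\in[\eta,2\eta]$. Define
\[
a=\frac{gt_0}{2G}\asymp k^{-11},\qquad S=\frac{\eta t_0}G\asymp k^3,\qquad D=S\yy+\frac a3\hw,\qquad\Lambda=\Bigl\lceil\frac ka\Bigr\rceil .
\]
The pegs are bodies at $jD+\hw$, $0\le j<k\Lambda$. They form $k$ blocks of $\Lambda$ consecutive pegs, numbered from $0$.

\paragraph{The restorer.} A finger of strength $2g$, with strings of length $\asymp k$, is mounted at $P_*=2\hw-\Lambda D$. Its depth is $H:=-\varphi(P_*)\asymp k$. When the foot is directly below peg $j$, the restorer is directly above peg $j-\Lambda$.

Attach a trunk to one rear ray, at the point with the same $\yy$-coordinate as $P_*$, and aim it at $P_*+\frac H2\ww$. That point of the rear ray has $\xx$-coordinate $\asymp k^2$, so the trunk has slope $\asymp1/k$. Tie the restorer to this trunk. Tie to it also the end, at $P_*-k\ww$, of a light string of tension $1/\eps$ called the \emph{chord}. The chord may have any prescribed descending direction of slope at least $c$.

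\paragraph{The drive.} Attach a second trunk to the first at $\xx$-coordinate $H/10$, with direction $\yy-\frac\kappa2\ww$. At $\yy$-coordinate $\ell$ it has depth about $500L$, while the front rays have depth $1000L$. The controller is placed between these depths, with levels $10L$ apart, and uses this trunk as its frame.

Between offsets $0.9\ell\yy_\pm$ and $1.1\ell\yy_\pm$, each front ray has masses $M_2$ and spacing $1.5$. Let $J=\lceil150/m_0\rceil$. Starting at offset $\ell\yy_\pm$, mark $J$ points on it at mutual spacing $3+1.5/J$. At each marked point put a \emph{gripper}, which consists of two mounted fingers of strength $1$, one above and one below. They are tied to a state bit and its complement, so that their offsets are $\pm(1-\frac{m_0}2)\ww$ when the gripper is closed and $\pm(1+\frac{m_0}2)\ww$ when it is open. Both front rays receive the same signals. Initially the first gripper of each is closed on a body.

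\paragraph{The program.} Each tick is a \emph{pull}, a \emph{forward} tick or a \emph{backward} tick. At its start the controller uses the grippers, as in Step~2 below, to set the strain of the front rays to $0$, $\eta$ or $-\eta$, respectively. The program consists of excursions $\nu=1,\ldots,2^k-1$. Let $2^{h-1}$ be the largest power of $2$ dividing $\nu$. Excursion $\nu$ consists of $h\Lambda$ pairs (pull, forward), followed by $h\Lambda$ backward ticks. This needs a counter with $k$ bits and a few counters with $O(\log k)$ bits, so Proposition~\ref{prop:controller} applies.

\paragraph{The layout.} The coordinates above show that the two trunks stay at distance at least $ck$ from the line of pegs and from the front and rear rays, except at the attachment. We lay out the ties of the restorer and the chord by Lemma~\ref{lem:ties} with $s\asymp L_1\asymp k$, counting the line of pegs as a string.

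In the grippers, first turn all the lower strings by a common small angle in their horizontal plane. Then make the turns of Section~\ref{sec:controller} much smaller than this angle. The strings then stay more than $1$ apart, and no two are parallel. We give them length $L$.

Translate each module of the controller by an independent random vector of length at most $L$, and give its trunk a random admissible descending direction in a fixed small cap. There are $O(k^2)$ modules. So with positive probability they are at distance at least $\sqrt L$ from each other and from all earlier strings, and their trunks form angles at least $1/L$ with all other rays. Lemma~\ref{lem:ties}, with $L_1=L$ and $s=\sqrt L$, supplies the remaining ties. Everything except the rays and the chord lies within distance $O(\ell)\ll L^2$ of the origin.

\subsection{Analysis}

Let $P$ be the midpoint of the foot and $p_j$ the position of peg $j$. Measuring time in ticks, define a reference motion $\tilde P,\tilde p_j$ that starts from the nominal positions. In a pull starting at $\tilde P=jD$, and in a forward or backward tick, respectively,
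\[
\dot{\tilde P}=\tfrac23a\hw,\quad\dot{\tilde p}_j=-b\hw,\quad\dot{\tilde p}_{j-\Lambda}=2b\hw;
\qquad\qquad\dot{\tilde P}=\pm S\yy-\tfrac13a\hw .
\]
All other pegs rest, and pegs with negative index are ignored. A pair (pull, forward) moves $\tilde P$ by $D$, and a backward tick moves it by $-D$.

Block $i$ is pulled down in the excursions with $2^i\mid\nu$, and pulled up in those with $2^{i+1}\mid\nu$. After $\nu$ excursions its pegs have therefore been lowered by
\begin{equation}\label{eq:balance}
\bigl(\lfloor\nu/2^i\rfloor-2\lfloor\nu/2^{i+1}\rfloor\bigr)\,b\hw\in\{0,b\hw\}.
\end{equation}
Thus $\tilde p_j=jD+\hw+O(\eta)$ during the whole program.

\begin{proposition}[Climbing]\label{prop:climber}
Assume~\eqref{eq:A} and the intended neighbor relations. Then, throughout the program, $P=\tilde P+O(1/k)$ and $p_j=\tilde p_j+O(1/k)$. Moreover, $\dot P=O(\eta M_4^{-2})$ in the time of~\eqref{eq:force}, and the end of the chord follows $P$ with error $O(\eta)$.
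\end{proposition}
\begin{proof}
We work up to the first time at which one of the following bounds fails: signals are at most $2m$; the front pieces in Lemma~\ref{lem:heavy} have $\|u_+-u_0\|\le2\eta l_+$; the two bodies of the foot and the pegs are within $m_0/1000$ of their reference positions. The estimates below, and~\eqref{eq:cell} for the signals, improve each of these bounds. Hence none of them fails.

\emph{Step 1: the frame.} Lemma~\ref{lem:heavy} with $\beta=2\eta$ bounds the speed of both bodies of the foot by $O(\eta M_4^{-2})$. Apply Lemma~\ref{lem:string} to the rear ray, and let $\zeta$ be the function $\bar u$ at the start of the first trunk. It obeys the same speed bound, and by~\eqref{eq:lag} it is within $O(\eta)$ of the displacement of the corresponding body of the foot. Both trunks follow $\zeta$ with negligible error. So do the restorer and the end of the chord, and the controller works as in Proposition~\ref{prop:controller}.

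\emph{Step 2: the drive.} Consider a front ray, relative to the frame, from its first body of mass $1$ onward. By Lemma~\ref{lem:heavy}, that body moves with the foot up to $O(\eta\log k)$. A closed gripper acts on one body as a spring of stiffness $2$ directed to a point within $m_0/100$ of its marked point. Call the ray \emph{ideal} if the gripped body is at the marked point and the displacement is affine on both sides of it. On the far side we use the function from~\eqref{eq:A}. The error at the far end adds an affine term to all comparison functions, which is negligible near the grippers and which we omit.

Suppose that the ray is within $m_0/50$ of the ideal state for gripper $i$. Then each of the grippers $i\pm1\pmod J$ has a body within $m_0/25$ of its marked point. The controller closes one of them, and opens gripper $i$ at its next transition. While a gripper switches, its two forces may be unbalanced, but this moves the body by only $O(t_c/M_2^2)$.

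The initial state and the targets of both grippers are within $m_0/25$ of the new ideal state. That state has an unbalanced force $O(\eta)$ at the newly gripped body only. By the comparison principle the deviation stays below $m_0/10$. Hence closed fingers keep contact and open fingers have none. By the static responses used in Lemma~\ref{lem:string}, the initial deviation decays on a time scale $O(R^2M_2^2)\ll t_*$. So the deviation is again below $m_0/50$ before the next move.

Each move shifts the ray along itself by about $1.5/J$. In $O(\ell)$ transitions, a negligible fraction of a tick, the controller thus sets the strain $\omega$ between the foot and the grippers to $0$ or $\pm\eta$, up to $O(1/\ell)$. The front term in~\eqref{eq:heavy} equals $\omega\yy_\pm+O(1/\ell)$ at all times, with the same $\omega$ for both rays. The rear term is negligible.

\emph{Step 3: the reduced equations.} Let $Z_\pm$ be the functions in~\eqref{eq:heavy} for the two bodies of the foot. Their difference $\Delta$ satisfies $G\dot\Delta=-\frac43\theta\Delta+O(\theta\eta)$, so $\Delta=O(\eta)$. Hence $Z=(Z_++Z_-)/2$, $P$ and $\zeta$ agree up to $O(\eta)$.

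Rescale each tick to unit length. During a pull at peg $j$, the foot sees peg $j$ and the restorer sees peg $j-\Lambda$, both at distance $1-m$ up to $m_0$. By~\eqref{eq:finger}, \eqref{eq:heavy} and~\eqref{eq:balance}, the errors $E=Z-\tilde P$ and $E_j=p_j-\tilde p_j$ satisfy
\begin{equation}\label{eq:errors}
\begin{gathered}
\dot E=a(E_j-E)+O(a\eta),\qquad\dot E_j=b(E-E_j)+O(b\eta),\\
\dot E_{j-\Lambda}=2b(E-E_{j-\Lambda})+O(b\eta).
\end{gathered}
\end{equation}
In the other ticks $\dot E=O(a\eta)$, and pegs not mentioned are stationary. Here we used that the clock error $S\rho$, the term $S\kappa$ from the slope of the front rays, and the strain error $S/(\eta\ell)$ are all $O(a\eta)$.

We have left out two short effects: the setting of the strain, and the contacts made in passing during forward and backward ticks, each of which lasts $O(1/S)=O(\eta)$. Their total effect on $Z$ is $O(a\eta)$ per tick. We spread it evenly over that tick, which changes $E$ by $O(a\eta)$. A peg has boundedly many passing contacts between two consecutive pulls by the foot. We move their effect into the next such pull, which changes $E_j$ by $O(b\eta)$. After these changes the equations hold as written.

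\emph{Step 4: errors do not accumulate.} The depth of the reference motion serves as a comparison function. Put
\[
W=k^2-\frac{\varphi(\tilde P)}{1-m},\qquad W_j=k^2-\frac{\varphi(\tilde p_j)}{1-m}+\frac16 .
\]
These functions lie in $[0,2k^2]$, since $k\Lambda a/3\le k^2/2$. In a forward or backward tick $\dot W=a/3$. In a pull, $W-W_j=\frac56+O(\eta)$ and $W_{j-\Lambda}-W\ge k/4$, so that
\[
\dot W-a(W_j-W)\ge\frac a7,\qquad\dot W_j-b(W-W_j)\ge\frac b7,\qquad\dot W_{j-\Lambda}-2b(W-W_{j-\Lambda})\ge b .
\]
The comparison principle for~\eqref{eq:errors} gives $\|E\|\le C\eta W$ and $\|E_j\|\le C\eta W_j$. Both bounds are $O(1/k)$, however long the program runs.
\end{proof}

\section{Every Strictly Convex Non-Euclidean Norm}\label{sec:main}

We can now state and prove the main result.

\begin{theorem}[Superpolynomial termination time]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $X$ contain a three-dimensional non-Euclidean subspace whose unit sphere contains no segment of length $1/100$. Then $\TT_X(n)\ge\exp(n^c)$ for all $n\ge n_0(X)$.
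\end{theorem}
\begin{proof}
We work in that subspace. It remains to attach the far ends of the rays.

Take the Euclidean sphere of radius $R$. Call a chord \emph{steep} if it meets the sphere at an angle at least $c_1$, a small constant. Choose $O(Q^4)$ steep chords such that every steep chord has both ends within distance $N$ of the ends of at least two chosen ones. Put a climber at each end of each chosen chord, with the outward normal as $\varphi$. The two climbers share this chord as their string of that name.

All rays have slope at least $c\kappa$. Cut them at length $c'\kappa R$, with $c'$ small. Their ends then lie inside the sphere, at depth at least $c''\kappa^2R\gg N$. For a ray of direction $v$, take a direction in the kernel of a norming functional of $v$. After a small tilt, the line of this direction through the end of the ray is a steep chord that can host the ray, with a margin. So some chosen chord, other than the climber's own, passes within $O(N)$ of the end and can host the ray. We attach the ray there, and regard the shift of its end as a displacement of size $O(N)$.

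In Appendix~\ref{app:global} we move the climbers and the attachment points by $O(N)$ so that strings of different climbers are far apart, except at these attachments. Initially the controllers are in their starting states, the clamps are translated by the corresponding signals, and the displacement is affine along each straight piece. The oscillators are at the barycenters of their anchors, and the other hands are at the barycenters of their bodies.

Consider the first time at which a neighbor relation is not as intended, or a far end deviates by more than $1$ from the position given by affine interpolation between the two feet of its host chord. Up to that time~\eqref{eq:A} holds. Indeed, the feet move by $O(k^{16})$, and the bound on their speed in Step~1 uses only that the displacements are $O(N)$. So Proposition~\ref{prop:climber} applies to all climbers. By Lemma~\ref{lem:string}, each chord then follows the interpolation between its feet with error $O(\eta)$, which improves the bound $1$.

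The neighbor relations also hold with a margin:
\begin{itemize}
\item Nearby bodies of one string, attachment, junction or mounted finger have relative displacement $o(1)$, or at most $m_0$ on the front rays. The fingers of the cells and grippers stay in the ranges allowed in Section~\ref{sec:controller}.
\item Strings of one climber that are not designed to meet were laid out at distance at least $10$. At distance $s$ from the climber their relative displacement is at most $1+O(s/(\kappa Q))$, whereas its rays and its chord diverge at angles at least $1/L$.
\item Relative to the foot, the pegs are within $o(1)$ of the line $\hw+\R D$, whose slope is $\asymp k^{-14}$. Where this line has height within $3m$ of $1$, the pegs see neither the front nor the rear rays, by Lemma~\ref{lem:geometry}(b). Further ahead they are too high. Further behind, the rear rays have $\xx$-coordinates at least $cm\theta k^{14}\gg1$ in absolute value. The strings of the restorer are avoided as in Section~\ref{sec:controller}, and all other strings are far from this line.
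\end{itemize}
One step moves each body by a negligible amount. Hence no failure occurs before the program ends.

The oscillators move at every step of the program, which lasts at least $2^k$ steps. By~\eqref{eq:scales}, the number of agents is at most $k^A$ for large $k$, where $A$ is absolute. Given $n$, take $k=\lfloor n^{1/A}\rfloor$ and put the unused agents far away. The theorem follows with $c=1/(2A)$.
\end{proof}

\begin{corollary}[Polynomial termination characterizes Euclidean norms]\label{cor:dichotomy}
There is an absolute constant $d_0$ with the following property. Let $X$ be a finite-dimensional normed space that is strictly convex with $\dim X\ge3$, or arbitrary with $\dim X\ge d_0$. If $X$ is Euclidean, then $\TT_X(n)=O(n^4)$. Otherwise~\eqref{eq:main} holds.
\end{corollary}
\begin{proof}
The Euclidean bound is Martinsson's theorem~\cite{Ma}. A non-Euclidean space violates the parallelogram law, so it has a non-Euclidean three-dimensional subspace. If $X$ is strictly convex, this subspace is round and Theorem~\ref{thm:main} applies.

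Let $\gamma=10^{-6}$. By Dvoretzky's theorem~\cite{Dv}, there is $d_0$ such that every space of dimension at least $d_0$ has a three-dimensional subspace at Banach--Mazur distance at most $1+\gamma$ from Euclidean space. This distance is continuous on the connected manifold of three-dimensional subspaces, and it is not identically $1$. So it takes a value in $(1,1+\gamma]$.

On such a subspace $|x|\le\|x\|\le(1+\gamma)|x|$ for some Euclidean norm. A segment $[p,q]$ in its unit sphere has $|p-q|^2=2|p|^2+2|q|^2-|p+q|^2\le8\gamma$, so $\|p-q\|<1/100$. The subspace is thus round and non-Euclidean.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\subsection{Where Euclidean geometry intervenes}

For a Euclidean norm, $\sum\lambda_iv_i=0$ gives $\sum\lambda_i\|v_i-\tau\ee\|^2=1+\tau^2\|\ee\|^2$, so~\eqref{eq:escape} is impossible. All other parts of the construction remain available. In the proof, the defect in~\eqref{eq:escape} may be arbitrarily small. It affects the constant $c_0$, and hence the size of the sheets and the threshold $n_0(X)$, but not the exponent in~\eqref{eq:main}. In particular, the polynomial bound in $\R^3$ is destroyed by arbitrarily small changes of the norm, such as replacing $\ell_2$ by $\ell_q$ with $q$ close to $2$.

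The oscillator alternates between a very large and a much smaller number of neighbors. This fluctuation of degrees, of the kind studied in~\cite{OT}, is what lets a junction balance forces with a nonzero sum. Here it is generated by the opinions themselves.

\subsection{Open problems}

\begin{enumerate}
\item Is $\TT_X(n)$ polynomial for every normed plane? Our strings must pass each other, which needs three dimensions. The escape criterion of~\cite{PZ} also fails in the plane.
\item Can one take $d_0=3$? Our fingers rely on Lemma~\ref{lem:geometry}(b), which fails for $\ell_1$ and $\ell_\infty$ on $\R^3$.
\item What is the order of $\log\TT_X(n)$ in a fixed non-Euclidean space? Our exponent $c$ is very small, and we have not computed it.
\end{enumerate}

\section{Conclusion}

For strictly convex norms in dimension at least three, and for all norms above an absolute dimension, the homogeneous HK model terminates in polynomial time exactly when the norm is Euclidean. For the other norms in these classes, the escape mechanism lets a population of identical agents postpone its equilibrium for $\exp(n^c)$ steps.

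\appendix
\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

\paragraph{Step 1: clamps.} Clamp each $B$ with $L_0=\sqrt s$. The clamps have size $O(\sqrt s\log k)\ll s$, so they avoid each other and the other given strings. To each loose end $B'$ assign its own point $A'$ on the trunk near $A$, with spacing $\sqrt s$. There are $O(q\log^2k)$ points $A',B'$. They are at distance at least $c\sqrt s$ from each other and from the strings not containing them.

\paragraph{Step 2: directions.} Let $u_2$ be the direction of $B'-A'$. By Lemma~\ref{lem:geometry}(a), choose $u_1$ that can be attached to the trunk and can host $u_2$. Likewise choose $u_3$ that can be attached to $u_2$ and can host the loose end. After small tilts and changes of sign, $u_1$ and $u_3$ descend with slope at least $c$.

Pick $P_1$ and $P_2$ independently and uniformly in balls of radius $c''L_1$ about $A'+c'L_1u_1$ and $B'-c'L_1u_3$, where $c''\ll c'\ll1$. The three rays go from $A'$ through $P_1$, from $P_1$ through $P_2$, and from $P_2$ through $B'$. They descend, and all four attachments are admissible.

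\paragraph{Step 3: separation.} Each new ray is determined by two vertices at distance $\asymp L_1$, at least one of which is random. Suppose that the other vertex is at distance at least $r$ from a given point, segment or half-line. Then the ray passes within $r'$ of that set with probability $O(r'/r)$, because the bad directions lie in a wedge of angle $O(r'/r)$.

A random vertex lies within $c\sqrt s$ of a given line with probability $O(1/s)$. Apply the preceding bound with $(r,r')=(c\sqrt s,s^{1/4})$ to each vertex and each new ray not containing it. Then apply it with $(r,r')=(s^{1/4},10)$ to each new ray and each string sharing no vertex with it. An angle smaller than $1/s$ has probability $O(1/s)$. The total probability of failure is $O(q^2s^{-1/4}\log^4k)<1$. \hfill\qed

\section{Separation of the Climbers}\label{app:global}

Regard each climber as a point, and the rays and chords as segments. There are at most $Q^5$ segments. Put $Q'=Q^{12}$. Choose the ends of the rays at pairwise distinct relative positions $j/Q'$, $0<j<Q'$, on their host chords. This moves each of them by $O(N)$. Then move each climber to an independent uniformly random point of the lattice $(N/Q')\mathbb Z^3$ in a cube of side $N$ about its position.

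Consider two segments that have no climber in common and are not a guest and its host. Their four ends are affine combinations of the positions of the climbers. No three of the ends lie on one chord, since no ray ends on the chord of its own climber. Different chords depend on different climbers. Hence the determinant that tests whether the four ends are coplanar is a nonzero polynomial of degree at most $3$ in the random coordinates.

By the Schwartz--Zippel lemma, this polynomial vanishes with probability $O(1/Q')$. There are at most $Q^{10}$ pairs, so for some choice none of the determinants vanishes. Each is then a nonzero multiple of $(N/Q'^2)^3$, and the two segments are at distance at least
\[
c\,(N/Q'^2)^3R^{-2}=cNQ^{-74}\gg L^2 .
\]
During the whole program, every cluster stays within $O(L^2)$ of its segment or its climber. This gives the separation used in the proof of Theorem~\ref{thm:main}. The directions of the chords and rays change by $O(1/(\kappa Q))$, so all attachments remain admissible. \hfill\qed

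\end{document}
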